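# A Short Proof of the Effect of Pretraining Label Granularity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorems of Hong, Cui, Fuxman, Chan and Luo on label granularity. In their model, a two-layer convolutional ReLU network is trained by stochastic gradient descent (SGD) on easy samples. They show that 1) with coarse labels, the network misclassifies a constant fraction of hard samples at every polynomial time, while 2) with fine-grained labels, it classifies both easy and hard samples correctly. We derive both statements from one inequality for a single SGD step of a single neuron. The data model, network and algorithm are unchanged. The proof also gives a superpolynomially small failure probability and an explicit hard-sample error of at least $0.3$ under coarse labels.

## 1 Introduction

Image classifiers are often pretrained on many more classes than the target task requires. Hong et al. (2023; 2024) explain the benefit through a hierarchy of features. Each superclass has a *common* feature and each subclass has a *rare* one. Coarse labels can be fitted with the common features alone, while fine-grained labels cannot. The difference shows on *hard* test samples, which lack the common feature.

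Their proof follows the weight vectors through two phases of coarse training, and then repeats much of the analysis for fine-grained training. In all, it uses seven inductions over training time. We show that both kinds of training can be analyzed together, through the following fact.

> Up to small errors, the response of an output to a feature is the accumulated loss derivative on the patches carrying that feature, times the number of neurons that detect the feature at initialization.

Our contributions are as follows.

- (*One induction*) We prove this fact once, for both label spaces and without training phases. The induction is deterministic, because the required properties of the data depend only on the initialization. The coarse theorem then reduces to the recursion $\Delta A\asymp \epsilon e^{-A}$, and the fine-grained theorem to the inequality $5/4>1$.
- (*Sharper conclusions*) The results hold with probability $1-d^{-\omega(1)}$ and need only one sample per subclass in each batch. The hard-sample lower bound is explicit and holds for the individual trained network.

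## 2 Related Work

### 2.1 Theoretical work

The closest work is Hong et al. (2023). The journal version (Hong et al., 2024) restates the theorems with the same proof strategy, and we know of no other proof. Besides the model and the statements, we take several ideas from them:

- the two classes of lucky neurons, and the invariance of their activation patterns;
- the factor $1/k$ between the growth of rare and common features;
- the softmax bound before the fine-grained stopping time;
- the comparison of the trained and untrained networks on the distracting patch.

Multi-view data were introduced by Allen-Zhu & Li (2023). Lucky neurons and a manually lowered bias appear in Allen-Zhu & Li (2021). Tracking accumulated loss derivatives is close in spirit to the signal–noise decomposition of Cao et al. (2022). Exponentiating the margin is a standard device for the logistic loss.

On the side of *dynamics*, our proof never computes the distribution of the noise accumulated in the weights. It needs neither a division into phases nor an error analysis of harmonic sums. It also treats a cancellation that the original passes over. With fine-grained labels, a common feature receives gradients of both signs, but the proof of Theorem G.1 of Hong et al. (2023) bounds the norm of an update as though the signs agreed. We show that only a negligible set of neurons can be affected.

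On the side of *test error*, their Lemma E.8 asserts that the untrained network prefers the wrong class with constant probability. Symmetry gives this on average over the initialization. A fixed initialization needs an argument, since untrained networks can strongly favor one class (Francazi et al., 2023). Lemma B.3 supplies it.

### 2.2 Experimental work

Hong et al. (2023) report gains from fine-grained pretraining on ImageNet21k and iNaturalist 2021. Pirovano et al. (2025) find that such gains depend on the geometry of the data, the sample size and the capacity of the model. The present paper concerns only the theory.

## 3 Problem Formulation and Intuition

### 3.1 Notations and methodology

Asymptotic statements refer to the patch dimension $d\to\infty$, and $L=\ln d$. We write $[u]_+=\max(u,0)$ and $\Delta u(t)=u(t+1)-u(t)$. The expression $a\pm b$ denotes a number in $[a-b,a+b]$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. All such bounds below are uniform, so we may intersect polynomially many of these events.

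We compare two networks trained on the same input distribution. One sees the two superclass labels, and the other sees the $2k$ subclass labels. Both are tested on the superclass problem.

### 3.2 Why does one inequality suffice?

When a neuron's weight moves by $\Delta w$, the training rule lowers its bias by $L^{-5}\|\Delta w\|$. Unless the gradient nearly cancels, this decrement exceeds every effect of the noise in that step. It is also much smaller than the neuron's gain on the feature it detects. So a neuron keeps the feature it detects and acquires no other.

With coarse labels, each rare feature collects only a $1/k$ share of the gradient of the common feature. A faint trace of the *wrong* common feature then outweighs it. With fine-grained labels, each output collects as much positive gradient on its rare feature as on its common one.

## 4 Theory of Label Granularity

### 4.1 Data distribution

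There are superclasses $y\in\{+,-\}$ and subclasses $(y,c)$ with $c\in[k]$. The **features** are $2k+2$ orthonormal vectors $v_y,v_{y,c}\in\mathbb R^d$. A sample $X=(x_1,\dots,x_P)$ consists of $P$ patches. A *$v$-patch* has the form $\alpha v+\zeta$, and a *noise patch* has the form $\zeta$. The vectors $\zeta\sim\mathcal N(0,\sigma_\zeta^2I_d)$ are drawn independently.

**Definition 4.1 (Easy samples).** In an easy sample of subclass $(y,c)$, each patch is independently a $v_y$-patch with probability $s/P$. Each of the $P'$ other patches is independently a $v_{y,c}$-patch with probability $s/P'$. These patches have amplitudes $\alpha\in[\sqrt{1-\iota},\sqrt{1+\iota}]$. The rest are noise patches.

**Definition 4.2 (Hard samples).** Start from an easy sample and replace its $v_y$-patches by noise patches. Each of the $P''$ noise patches then independently becomes, with probability $s^\dagger/P''$, a *feature-noise patch*. This is a $v_{-y}$-patch with amplitude in $[\iota^\dagger_{\rm lo},\iota^\dagger_{\rm up}]$. Finally, one noise patch is replaced by an independent *distracting patch* $\zeta^*\sim\mathcal N(0,\sigma_*^2I_d)$.

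### 4.2 Learner assumptions

The network has one *head* $j$ for each label, with $m$ neurons per head. At time $t$, its preactivations, patch responses and outputs are
$$h^t_{j,r}(x)=\langle w^t_{j,r},x\rangle+b^t_{j,r},\qquad R^t_j(x)=\sum_{r=1}^m[h^t_{j,r}(x)]_+,\qquad F^t_j(X)=\sum_{p=1}^PR^t_j(x_p).$$
A neuron *fires* on $x$ if $h^t_{j,r}(x)>0$. The initial weights are independent $\mathcal N(0,\sigma_0^2I_d)$ vectors. The initial biases are $-\beta$, where $\beta=c_b\sigma_0\sqrt L$.

Each step uses a fresh batch $(X^t_n,y_n)_{n\le N}$ of easy samples, with $N/2k$ from each subclass. Let $\pi^t_j=e^{F^t_j}/\sum_ie^{F^t_i}$. The batch loss is $\mathcal L^t=-\sum_n\ln\pi^t_{y_n}(X^t_n)$. With
$$e^t_{j,n}=\frac{\eta}{NP}\Big(\mathbf 1\{y_n=j\}-\pi^t_j(X^t_n)\Big),$$
the update is
$$\Delta w^t_{j,r}=\sum_{n,p}e^t_{j,n}\,\mathbf 1\{h^t_{j,r}(x^t_{n,p})>0\}\,x^t_{n,p},\qquad \Delta b^t_{j,r}=-L^{-5}\|\Delta w^t_{j,r}\|.\tag{1}$$
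The fine-grained network predicts superclasses through $\widehat F_y=\max_cF_{(y,c)}$.

### 4.3 Main result: SGD on easy training samples

We assume the parameter choices of Appendix A. The two theorems below contain Theorems 4.1 and 4.2 of Hong et al. (2023), including the full versions in their Appendices E.1 and G.4. The displayed probabilities are over a test sample of any given subclass $(y,c)$, with the trained network held fixed.

**Theorem 4.1 (Coarse-label training).** *There is $T^*\le\mathrm{poly}(d)$ such that, for any $T\le\mathrm{poly}(d)$, the following hold w.o.p. over the initialization and the batches.*

1. *For all $t\in[T^*,T]$, the loss satisfies $\mathcal L^t=O(1/d)$.*
2. *For all $t\in[T^*,T]$, we have $\mathbb P[F^t_y(X_{\rm easy})\le F^t_{-y}(X_{\rm easy})]\le d^{-\omega(1)}$.*
3. *For all $t\in[0,T]$,*
$$\mathbb P\big[F^t_y(X_{\rm hard})<F^t_{-y}(X_{\rm hard})\big]\ \ge\ \tfrac12\big(1-e^{-s^\dagger}\big)-o(1)\ \ge\ 0.3 .$$

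**Theorem 4.2 (Fine-grained-label training).** *Fix a constant $B\in(0,\ln\frac32]$. Let $T_0$ be the first time at which some output on some sample of the current batch is at least $B$. Then w.o.p. $T_0\le\mathrm{poly}(d)$, and for both easy and hard test samples $X$,*
$$\mathbb P\Big[F^{T_0}_{(y,c)}(X)\le\max_{j\ne(y,c)}F^{T_0}_j(X)\Big]\le d^{-\omega(1)},\qquad \mathbb P\Big[\widehat F^{T_0}_y(X)\le\widehat F^{T_0}_{-y}(X)\Big]\le d^{-\omega(1)}.$$

## 5 Conclusion

The bias rule converts accumulated gradient into feature response in the same way for both label spaces. The labels determine only how the gradient is divided among the features. Like the original proof, ours relies on this hand-tuned bias and on training with easy samples only. Removing either assumption would need further ideas.

---

# Appendix

## A Theory, Problem Setup

### A.1 Parameter choices

Our $s$, $k$ and $\sigma_*$ are the $s^*$, $k_+=k_-$ and $\sigma_{\zeta^*}$ of Hong et al. (2023). Fix a constant $c_0\in(0,0.1)$.

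1. For coarse labels, $c_b^2=4+2c_0$ and $m=\Theta(d^{2+2c_0})$. For fine-grained labels, $c_b^2=2+2c_0$ and $m=\Theta(d^{1+2c_0})$.
2. $L^{15}\le s\le\mathrm{polylog}(d)$ and $sL^5\le k\le d^{0.4}$.
3. $s^\dagger\ge1$, $\iota^\dagger_{\rm lo}\ge L^{-4}$ and $s^\dagger\iota^\dagger_{\rm up}=O(1/L)$. Hence $s^\dagger=O(L^3)$ and $\iota^\dagger_{\rm up}=O(1/L)$.
4. $\sigma_\zeta=L^{-10}d^{-1/2}$, $\ 1/\mathrm{poly}(d)\le\sigma_0\le d^{-3}$ and $\eta=\Theta(\sigma_0)$.
5. $\sqrt d\le P\le\mathrm{poly}(d)$ and $2k\le N\le\mathrm{poly}(d)$.
6. $0\le\iota\le L^{-3}$. For Theorem 4.1, $\sqrt{L/d}\le\sigma_*\le O(L^{-5})$. For Theorem 4.2, $\sigma_*\le1$ suffices.

*Remark.* Items 1–5 follow from the original assumptions. For item 6, Hong et al. use polylogarithms of unspecified degree. Their proofs need $\iota<L^{-6}$ (Theorem D.1) and $\sqrt{L/d}\ll\sigma_*\le O(L^{-5})$ (Lemma E.8 with Corollary F.1.1), so our ranges contain theirs. We use the balance of a batch only up to factors $1\pm o(1)$. By the Chernoff bound, the proof therefore also covers i.i.d. uniform subclasses when $N\ge kd$.

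### A.2 Plan of presentation

Appendix B treats the initialization and the samples. Appendix C computes the network's response for both label spaces. Appendices D and E deduce the two theorems. Appendix F lists the four textbook facts that we use, (F1)–(F4).

Let $\bar\Phi$ be the standard Gaussian tail. We use three scales throughout:
$$\kappa=m\,\bar\Phi(c_b\sqrt L),\qquad \lambda=\frac{\kappa s^2\eta}{2kP},\qquad \rho=\sigma_0d .$$
They measure the number of detectors of a feature, the learning speed of a rare feature, and the error allowed for initial values. By (F1), $\kappa=\Theta(d^{c_0}/\sqrt L)$ for both label spaces. Hence
$$1/\lambda\le\mathrm{poly}(d),\qquad k\lambda=o(1),\qquad \rho=o(1),\qquad s\kappa\sigma_0\sqrt d=o(\rho).\tag{2}$$
Implicit constants may depend on the degrees of the polynomial bounds, including the bound on $T$.

## B Initialization Geometry

**Definition B.1.** A neuron is *$v$-eligible* if $\langle w^0,v\rangle\ge(1-L^{-2})\beta$. It is a *$v$-detector* if $\langle w^0,v\rangle\ge(1+L^{-2})\beta$ and it is eligible for no other feature.

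**Lemma B.1.** *W.o.p., every neuron has $\|w^0\|\le2\sigma_0\sqrt d$, and for every head and every feature $v$, the numbers of $v$-eligible neurons and of $v$-detectors are both $(1\pm O(1/L))\kappa$.*

*Proof.* The norm bound follows from (F3). By (F1),
$$\bar\Phi\big((1\pm L^{-2})c_b\sqrt L\big)=(1\pm O(1/L))\,\kappa/m .$$
The feature coordinates of $w^0$ are independent, and a neuron is eligible for some feature other than $v$ with probability $O(k\kappa/m)=O(k/d)$. So both counts are binomial with mean $(1\pm O(1/L))\kappa$. Apply (F2) with $\delta=1/L$. ∎

**Definition B.2.** A noise vector $\zeta$ is *typical* if, for all features $v$ and all neurons,
$$\|\zeta\|\le2L^{-10},\qquad|\langle\zeta,v\rangle|\le d^{-1/2},\qquad|\langle w^0,\zeta\rangle|\le L^{-3}\beta .$$
A patch $\alpha v+\zeta$ is typical if $\zeta$ is typical and $L^{-4}\le\alpha\le1+L^{-3}$. A sample of subclass $(y,c)$ is typical if:

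- all its patches other than $\zeta^*$ are typical;
- its number of $v_{y,c}$-patches is $(1\pm1/L)s$;
- its number of $v_y$-patches is $(1\pm1/L)s$ if it is easy, and its number of feature-noise patches is at most $s$ if it is hard.

**Lemma B.2.** *Fix an initialization satisfying Lemma B.1. A fresh easy or hard sample is typical w.o.p. Every neuron has $h^0(\zeta)<0$ on typical noise patches. On a typical patch $x=\alpha v+\zeta$:*

1. *$|h^0(x)|\le5\sigma_0\sqrt d$;*
2. *$h^0(x)<0$ if the neuron is not $v$-eligible;*
3. *$h^0(x)>0$ if the neuron is a $v$-detector and $\alpha\ge1-L^{-3}$.*

*Proof.* The bound on $\|\zeta\|$ follows from (F3). The two inner products in Definition B.2 are centered Gaussians, and their thresholds are at least $L^7/2$ standard deviations. The patch counts are conditionally binomial with mean $s\ge L^{15}$ or $s^\dagger=O(L^3)$, so (F2) applies. Thus a sample is typical w.o.p.

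Next, $h^0(\zeta)\le(L^{-3}-1)\beta<0$. Item 1 follows from $\|x\|\le2$. Items 2 and 3 follow from
$$(1+L^{-3})(1-L^{-2})+L^{-3}<1<(1-L^{-3})(1+L^{-2})-L^{-3}.\qquad∎$$

**Lemma B.3 (The distracting patch is a fair coin).** *With coarse labels, w.o.p. the initialization satisfies, for both values of $y$,*
$$\mathbb P_{\zeta^*}\big[R^0_{-y}(\zeta^*)-R^0_y(\zeta^*)\ge\rho\big]\ge\tfrac12-O(1/L).$$

*Proof.* Write $w^0_{j,r}=\sigma_0g_{j,r}$ and $\zeta^*=\sigma_*z$ with standard Gaussian vectors $g_{j,r}$ and $z$. Put $\gamma=\beta/(\sigma_0\sigma_*\sqrt d)$, which lies in $[0,c_b]$, and
$$Z=\frac{R^0_{-y}(\zeta^*)-R^0_y(\zeta^*)}{\sigma_0\sigma_*\sqrt{md}}=\frac1{\sqrt m}\sum_{r=1}^m\left(\Big[\frac{\langle g_{-y,r},z\rangle}{\sqrt d}-\gamma\Big]_+-\Big[\frac{\langle g_{y,r},z\rangle}{\sqrt d}-\gamma\Big]_+\right).$$
Since $\sigma_0\sigma_*\sqrt{md}/L\ge\sigma_0\sqrt{m/L}\ge\rho$, it suffices to bound $\mathbb P_z[Z\ge1/L]$ from below. This probability is at least
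$$q(g)=\mathbb E_z\min\{1,[LZ-1]_+\}.$$

Fix $z$ with $\|z\|/\sqrt d\in[1/2,2]$, which holds w.o.p. The summands of $Z$ are then i.i.d. and symmetric. They have variance $\Theta(1)$ and third absolute moment $O(1)$, because $(\|z\|/\sqrt d,\gamma)$ lies in the compact set $[1/2,2]\times[0,c_b]$. By (F4), $\mathbb P_g[Z\ge2/L]\ge\frac12-O(1/L)$. Averaging over $z$ gives $\mathbb E_gq\ge\frac12-O(1/L)$.

Finally, $\mathbb E_z|\langle u,z\rangle|\le\|u\|$ for every vector $u$, so
$$|q(g)-q(g')|\le\frac L{\sqrt{md}}\sum_{j,r}\|g_{j,r}-g'_{j,r}\|\le L\sqrt{2/d}\;\|g-g'\|.$$
By (F3), $q\ge\mathbb E_gq-1/L$ except with probability $2e^{-d/(4L^4)}$. ∎

## C Poly-time Properties

Fix $T\le\mathrm{poly}(d)$. From now on we assume the conclusion of Lemma B.1, and that all samples in batches $0,\dots,T$ are typical. This holds w.o.p. We consider times $t\le T$ with coarse labels, and times $t\le\min(T,T_0)$ with fine-grained labels.

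### C.1 Main results

For a head $j$ and a feature $v$, the positive and negative gradient in step $t$ are
$$a^\pm_{j,v}(t)=\sum_{(n,p):\ x^t_{n,p}\text{ is a }v\text{-patch}}\alpha^t_{n,p}\,[\pm e^t_{j,n}]_+ .$$
Their normalized running totals are
$$A^\pm_{j,v}(t)=\kappa s\sum_{\tau<t}a^\pm_{j,v}(\tau),\qquad H_j(t)=\sum_v\big(A^+_{j,v}(t)+A^-_{j,v}(t)\big).$$

Say that $v$ *belongs to* $j$ if it occurs in easy samples with label $j$. If $v$ does not belong to $j$, then $a^+_{j,v}=0$. If it does, then $a^-_{j,v}=0$, except for the *mixed pairs* $(j,v)=((y,c),v_y)$ of fine-grained training.

In a fine-grained step before $T_0$, all outputs on the batch lie in $[0,B)$. Hence $\pi_j\le e^B/2k\le3/(4k)$. There are $N/2k$ samples with label $j$, and each feature occurs in at most $N/2$ samples. So for $v$ belonging to $j$,
$$\Delta A^+_{j,v}=(1\pm o(1))\lambda,\qquad\Delta A^-_{j,v}\le(\tfrac34+o(1))\lambda,\qquad\Delta H_j=O(\lambda).\tag{3}$$
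For either label space, we conclude that
$$a^-_{j,v}\le\tfrac45\,a^+_{j,v}\quad\text{whenever $v$ belongs to $j$.}\tag{4}$$

**Theorem C.1 (Network response).** *Every head has $R^t_j(\zeta)=0$ on typical noise patches. On every typical patch $x=\alpha v+\zeta$,*
$$sR^t_j(x)\le(1+O(1/L))\,\alpha A^+_{j,v}(t)+o(\rho)+E_j(t),\tag{5}$$
*where $E_j=0$ for coarse labels and $E_j=O(H_j/L)$ for fine-grained labels. If $v$ belongs to $j$, then also*
$$sR^t_j(x)\ge(1-O(1/L))\,\alpha\big(A^+_{j,v}(t)-A^-_{j,v}(t)\big)-o(\rho).\tag{6}$$
*Finally, w.o.p. over a fresh distracting patch, every head satisfies*
$$s\,|R^t_j(\zeta^*)-R^0_j(\zeta^*)|\le4\big(L^{3/4}\sigma_*+L^{-5}\big)H_j(t).\tag{7}$$

### C.2 Lemmas

Consider one neuron of head $j$ in one step. Let $M$ be the sum of $|e_{j,n}|$ over the patches $(n,p)$ on which it fires. Let $\mu_v$ be the sum of $\alpha_{n,p}e_{j,n}$ over the $v$-patches on which it fires.

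**Lemma C.2 (One step).** *Suppose that $\sum_v|\mu_v|\ge M/10$. Then every typical patch $x=\alpha v+\zeta$ satisfies*
$$\alpha\mu_v-4L^{-5}M\ \le\ \Delta h(x)\ \le\ \alpha\mu_v .$$

*Proof.* Since the batch is typical, (1) gives
$$\|\Delta w\|\le2M,\qquad|\langle\Delta w,u\rangle-\mu_u|\le Md^{-1/2}\quad\text{for every feature }u.$$
There are at most $4k$ features, so one of them has $|\mu_u|\ge M/(40k)$. Since $k\le d^{0.4}$, it follows that $\|\Delta w\|\ge Md^{-0.4}/50$. Therefore
$$|\langle\Delta w,x\rangle-\alpha\mu_v|\le2Md^{-1/2}+\|\zeta\|\|\Delta w\|\le\big(100d^{-0.1}+2L^{-10}\big)\|\Delta w\|\le|\Delta b|.$$
Now add $\Delta b$, which lies in $[-2L^{-5}M,0]$. ∎

Call a neuron of a fine-grained head $(y,c)$ *exceptional* if it is $v_y$-eligible but is not a $v_y$-detector. All other neurons are *regular*. In particular, all detectors and all neurons of the coarse network are regular. By Lemma B.1, each head has $O(\kappa/L)$ exceptional neurons.

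**Lemma C.3 (Invariance).** *The following hold for every head $j$ and every typical patch $x=\alpha v+\zeta$.*

1. *No neuron fires on a typical noise patch.*
2. *A regular neuron fires on $x$ only if it is $v$-eligible, and it satisfies $h^t(x)\le h^0(x)+\alpha A^+_{j,v}(t)/(\kappa s)$.*
3. *If $v$ belongs to $j$, each $v$-detector satisfies $h^t(x)\ge h^0(x)+(1-40/L)\,\alpha\big(A^+_{j,v}(t)-A^-_{j,v}(t)\big)/(\kappa s)$.*

*Proof.* For item 1, we have $h^0(\zeta)<0$, and Cauchy–Schwarz gives $\Delta h(\zeta)\le(2L^{-10}-L^{-5})\|\Delta w\|\le0$.

Items 2 and 3 hold at time $0$ by Lemma B.2. Assume them at time $t$. We check that every regular neuron meets the hypothesis of Lemma C.2.

- Suppose the neuron detects a feature $u$ belonging to $j$. By items 1–3, (4) and Lemma B.2, it fires on exactly the $u$-patches of the batch. Then (4) gives
$$\mu_u=a^+_{j,u}-a^-_{j,u}\ge(a^+_{j,u}+a^-_{j,u})/9\ge M/10 .$$
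- Any other regular neuron is not eligible for the feature of a mixed pair, so by item 2 it does not fire on that feature. Each $\mu_u$ is then a sum of terms of one sign. With item 1, this gives $\sum_u|\mu_u|\ge(1-L^{-3})M$.

So Lemma C.2 applies. If the neuron is not $v$-eligible, then $\mu_v=0$ and $\Delta h(x)\le0$. In all cases $\mu_v\le a^+_{j,v}$. This proves item 2 at time $t+1$. For a detector as in item 3, $M\le10\mu_v$ and $\alpha\ge L^{-4}$ give
$$\Delta h(x)\ge(\alpha-40L^{-5})\mu_v\ge(1-40/L)\,\alpha\,(a^+_{j,v}-a^-_{j,v}).\qquad∎$$

### C.3 Proof of Theorem C.1

The claim about noise patches is Lemma C.3(1). Summing Lemma C.3(3) over the $v$-detectors gives (6). Summing Lemma C.3(2) over the regular $v$-eligible neurons gives the first two terms of (5). In both sums, Lemma B.1 counts the neurons, and the initial values contribute $O(s\kappa\sigma_0\sqrt d)=o(\rho)$.

For the remaining claims, let $D_r=\sum_{\tau<t}\|\Delta w^\tau_{j,r}\|$. Only feature patches enter (1), and each has norm at most twice its amplitude. By Lemma C.3, at most $2\kappa$ neurons of a head fire on any one of them. The triangle inequality gives
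$$D_r\le\frac{2H_j}{\kappa s},\qquad\sum_rD_r\le\frac{4H_j}s .$$
An exceptional neuron has $h^t(x)\le h^0(x)+2D_r$. The $O(\kappa/L)$ exceptional neurons therefore add at most $o(\rho)+O(H_j/L)$ to $sR^t_j(x)$. This completes (5).

Since $\zeta^*$ is independent of training, (F1) shows that w.o.p. every neuron has $|\langle w^t-w^0,\zeta^*\rangle|\le L^{3/4}\sigma_*D_r$. Also $|b^t-b^0|=L^{-5}D_r$. Summing over $r$ gives (7). ∎

## D Coarse-grained SGD

Write $A_y=A^+_{y,v_y}$ and $A_{y,c}=A^+_{y,v_{y,c}}$. The corresponding negative totals are zero.

### D.1 Training

**Lemma D.1.** *For all $t\le T$,*
$$e^{A_y(t)}=1+\Theta(k\lambda t),\qquad A_{y,c}(t)=O\big(A_y(t)/k\big).$$
*Moreover, every typical easy sample of class $y$ has $F^t_y-F^t_{-y}\ge A_y(t)-O(1)$.*

*Proof.* By (5) and (6), a typical easy sample of subclass $(y,c)$ has margin
$$F_y-F_{-y}=(1\pm O(1/L))(A_y+A_{y,c})\pm o(1).\tag{8}$$
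Let $\ell_{y,c}$ be the average of $1-\pi_y=1/(1+e^{F_y-F_{-y}})$ over the samples of subclass $(y,c)$ in the current batch. By the definition of the totals,
$$\Delta A_{y,c}=(1\pm o(1))\lambda\ell_{y,c},\qquad\Delta A_y=(1\pm o(1))\lambda\sum_c\ell_{y,c}.\tag{9}$$
In particular, $\sum_cA_{y,c}\le2A_y$.

Since $k\lambda=o(1)$, (8) and (9) give $\Delta A_y\le e^{-A_y/2}$. Thus each step adds at most $1$, and at most $1/T$ once $A_y\ge2\ln T$. Hence $A_y\le2\ln T+2=O(L)$ throughout.

The margin (8) is therefore $A_y+A_{y,c}\pm O(1)$. This proves the last claim and gives $\ell_{y,c}=\Theta(e^{-A_y-A_{y,c}})$. Because $\sum_cA_{y,c}=O(L)=o(k)$, at least half of the $A_{y,c}$ are at most $1$. So (9) becomes
$$\Delta A_y=\Theta(k\lambda e^{-A_y}),\qquad\Delta A_{y,c}=O(\Delta A_y/k).$$
As $\Delta A_y\le1$, the first relation says that $\Delta(e^{A_y})=\Theta(k\lambda)$. Sum both relations from time $0$. ∎

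### D.2 Model error after training

*Proof of Theorem 4.1.* **Loss and easy samples.** Take $T^*=\lceil Nd/(k\lambda)\rceil$. For $t\in[T^*,T]$, Lemma D.1 gives every typical easy sample a margin of at least $\ln(Nd)-O(1)$. Such a sample is classified correctly and has loss $O(1/(Nd))$. Items 1 and 2 follow from this and Lemma B.2.

**Hard samples.** Assume also the conclusion of Lemma B.3. Fix $t\le T$ and a subclass $(y,c)$, and put $A=A_{-y}(t)$. Since $\ln(1+Cu)\le C\ln(1+u)$ for $C\ge1$ and $u\ge0$, Lemma D.1 gives $A_y=O(A)$. Using also $e_{-,n}=-e_{+,n}$, we obtain
$$A_{y,c}=O(A/k),\qquad H_+=H_-=\sum_{y'}\Big(A_{y'}+\sum_{c'}A_{y',c'}\Big)=O(A).$$

Consider a typical hard sample that satisfies (7) and has at least one feature-noise patch.

- By (6), that patch contributes at least $\frac12L^{-4}A/s-o(\rho)$ to $F_{-y}$.
- By (5) and $A^+_{y,v_{-y}}=0$, the patches other than $\zeta^*$ contribute at most $O(A/k)+o(\rho)$ in total to $F_y$.
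- By (7), training changes each head's response to $\zeta^*$ by $O(L^{-17/4}A/s)$.

All responses are nonnegative, so
$$F^t_{-y}-F^t_y\ \ge\ \frac As\Big(\tfrac12L^{-4}-O(s/k)-O(L^{-17/4})\Big)+R^0_{-y}(\zeta^*)-R^0_y(\zeta^*)-o(\rho).$$
The bracket is positive because $s/k\le L^{-5}$. The sample is therefore misclassified whenever $R^0_{-y}(\zeta^*)-R^0_y(\zeta^*)\ge\rho$.

By Lemma B.3, this event has probability at least $\frac12-o(1)$. Independently of $\zeta^*$, a feature-noise patch is present with probability at least $1-e^{-s^\dagger}$. Typicality and (7) hold w.o.p. Item 3 follows, since $\frac12(1-e^{-1})>0.31$. ∎

## E Fine-grained Learning

### E.1 Training

Take $T=\lceil B/\lambda\rceil$ in Appendix C. For $t\le\min(T,T_0)$ we have $\lambda t\le1$, so (3) gives $H_j=O(1)$ and $E_j=o(1)$ for every head.

Consider a typical easy sample with label $j$. Both of its features belong to $j$, while only its common feature can belong to another head $j'$. By (3), (5) and (6),
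$$\tfrac54\lambda t-o(1)\le F^t_j\le2\lambda t+o(1),\qquad F^t_{j'}\le\lambda t+o(1)\quad(j'\ne j).\tag{10}$$
If $T_0>T$, then (10) gives an output of at least $\frac54B-o(1)>B$ on batch $T$, a contradiction. So $T_0\le T\le\mathrm{poly}(d)$. Some output reaches $B$ at time $T_0$, so the upper bounds in (10) give
$$\lambda T_0\ge B/3.\tag{11}$$

### E.2 Model error after training

*Proof of Theorem 4.2.* Let $t=T_0$, and let $X$ be a typical test sample with label $j=(y,c)$.

**Easy samples.** By (10) and (11), $F_j-F_{j'}\ge B/12-o(1)>0$ for every $j'\ne j$.

**Hard samples.** By (3), (6) and (11), the $v_{y,c}$-patches alone give $F_j\ge B/3-o(1)$. Any other head $j'$ receives three contributions.

- The $v_{y,c}$-patches contribute $o(1)$ by (5), because $v_{y,c}$ does not belong to $j'$.
- There are at most $s$ feature-noise patches, each of amplitude $O(1/L)$. They contribute $o(1)$ by (5).
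- W.o.p. both (7) and $\|\zeta^*\|\le2\sqrt d$ hold. Then, for all heads at once,
$$R^t_{j'}(\zeta^*)\le m\cdot2\sigma_0\sqrt d\cdot2\sqrt d+O(L^{3/4}/s)=o(1).$$

In both cases, $F_j>\max_{j'\ne j}F_{j'}$ w.o.p. over the test sample. This implies $\widehat F_y>\widehat F_{-y}$. ∎

## F Probability Lemmas

The following facts are standard. See Boucheron et al. (2013, Chapter 2 and Theorem 5.6) for the concentration bounds, and Feller (1971, Section XVI.5) for (F4).

**(F1) Gaussian tails.** For $u\ge1$, we have $\bar\Phi(u)\le e^{-u^2/2}$ and $\bar\Phi(u)=(1+O(u^{-2}))\,e^{-u^2/2}/(u\sqrt{2\pi})$.

**(F2) Chernoff bounds.** Let $S$ be binomial with mean $\mu$. Then $\mathbb P[|S-\mu|\ge\delta\mu]\le2e^{-\delta^2\mu/3}$ for $\delta\in(0,1)$, and $\mathbb P[S\ge a]\le(e\mu/a)^a$ for $a>\mu$.

**(F3) Gaussian concentration.** If $g$ is a standard Gaussian vector and $f$ is $K$-Lipschitz, then $\mathbb P[|f(g)-\mathbb Ef(g)|\ge u]\le2e^{-u^2/(2K^2)}$. In particular, in dimension $d$, we have $\sqrt d/2\le\|g\|\le2\sqrt d$ with probability $1-e^{-\Omega(d)}$.

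**(F4) Berry–Esseen theorem.** Let $Y_1,\dots,Y_m$ be i.i.d. and centered, with variance $\nu^2>0$. There is an absolute constant $C$ such that, for all $u$,
$$\Big|\,\mathbb P\Big[m^{-1/2}\sum_rY_r\ge u\Big]-\bar\Phi(u/\nu)\Big|\le\frac{C\,\mathbb E|Y_1|^3}{\nu^3\sqrt m}.$$
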